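# Bayes Search Among $n$ Wiener Processes: an Exact Solution for Costs up to About $1/(2n)$, and the Need for a Third Target

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $n$ Wiener processes has unit drift and the others have none. They may be observed one at a time at cost $c$ per unit time, and naming the wrong one costs 1. Let $\pi$ be the posterior probability at which the Bayes procedure stops when the prior is uniform. If $\pi\ge 4/5$, with $n$ arbitrary, or if $n\le5$, with $c$ arbitrary, we find a Bayes procedure for every positive prior. It is given by two ordinary differential equations and observes only the two most probable processes. Such a description fails in general. For every $n\ge9$ there are a cost and a prior for which a less probable process must be searched. For all sufficiently small $c$, there is such a prior whenever $\pi\le1/2$.

**Introduction.** We are given $n\ge3$ independent Wiener processes with variance $t$. One of them, the correct one, has drift $t$, and it is the $i$th with prior probability $p_i>0$. At each instant we observe one process, the target. At a time of our choosing we stop and name the most probable process. We call the most probable process the leader and the next one the runner-up.

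Posner and Rumsey [5] and Zigangirov [7] proposed following the leader until its posterior probability reaches $1-\varepsilon$. Klimko and Yackel [3] asked for the quickest search with probability $1-\varepsilon$ of correct selection from an arbitrary prior. They argued that the same rule is best in a class of strategies with restricted switching. Ernst, Rogers and Zhou [2] found an error in that argument and gave priors from which the threshold can be reached sooner. For a fixed horizon, following the leader is optimal [1].

We optimize the stopping time together with the search. The natural form of this problem is to minimize the Bayes risk
$$\Pr(\text{wrong selection})+c\cdot(\text{expected search time}).$$
Simchi, Kochman and Sabag [6] recently solved it for the uniform prior, and for every prior when $n=3$. They left $n\ge4$ open. They also reported computations suggesting that the leader and the runner-up are the only targets needed for $n\le8$, but not for $n=9$.

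To describe our results, put
$$\lambda=\frac1{2c},\qquad \psi(v)=v-\frac1v+2\log v,\qquad \psi(\rho)=\lambda-\psi(n-1),$$
where the last equation defines $\rho>0$. Here $\psi(p/(1-p))$ is the derivative of the function $R(p)$ of [3]. From the uniform prior the Bayes procedure stops at posterior probability $\pi=\rho/(1+\rho)$; see [6]. Call a procedure *top-two* if at almost every time its target is a leader or a runner-up.

We give an explicit top-two procedure which is Bayes for every prior when $\pi\ge4/5$ or $n\le5$ (Theorem 3.1). The first condition holds whenever $\lambda\ge n+2\log n+6$. The procedure also solves the problem with a prescribed probability of correct selection when $\varepsilon\le1/(n+2\log n+7)$ or $n\le5$ (Corollary 3.1).

In the other direction, we prove the failure at $n=9$ suggested in [6], and failure for every larger $n$ (Theorem 3.2). We also show that for large $\lambda$ top-two procedures fail for some prior as soon as $\pi\le1/2$ (Theorem 3.3). The conditions $\pi=1/2$ and $\pi=4/5$ differ by only $\psi(4)<6.6$ in $\lambda$, whatever $n$ may be.

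For $n=3$, the picture of two curves and three regions used below is that of [6]. Value functions assembled from pieces that are linear in one coordinate appear in the work of Mandelbaum, Shepp and Vanderbei [4]. The main work here is to decide whether any of the other $n-2$ processes is worth searching. We reduce that question to the position and shape of one corner of the stopping boundary.

**2. Preliminaries.** A procedure consists of a filtered probability space carrying a standard Wiener process $B$, a progressively measurable target $J(t)$, and a stopping time $T$. Define the weights
$$dw_i=1_{\{J=i\}}\,w_i\,dB,\qquad w_i(0)=p_i,\qquad W=\sum_i w_i .$$
When $i$ is correct, the observations up to time $t$ have density $w_i(t)/p_i$ with respect to this driftless law. So the posterior probabilities are $w_i/W$. The symbol $E$ always refers to the driftless law. For bounded $T$ the Bayes risk is $1-\lambda^{-1}(\text{gain})$, where the *gain* is
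$$E\Big[\lambda\max_i w_i(T)-\tfrac12\int_0^TW\,dt\Big]. \tag{2.1}$$
For a procedure with finite expected search time, the gain is the limit of the gains of $T\wedge t$. By homogeneity the initial weights need not sum to 1.

The driftless equations in which only the largest coordinate moves have a weak solution from every starting point [2, Theorem 1]. By Girsanov's theorem, following the leader is therefore an admissible strategy. After a change of sign, so is following the smaller of two given processes (see also [1, Section 4.1]). Under any strategy, the occupation time formula for $\log(w_i/w_j)$ shows that at almost every time the target is tied with no other process.

Write $w_{(1)}\ge w_{(2)}\ge\cdots$ for the ordered weights.

**Lemma 2.1.** Let $q\in\{1,2\}$, and suppose that only processes with weight at least $w_{(q)}$ are searched; idling is allowed. Then
$$w_{(j)}(t)=w_{(j)}(0)\wedge\min_{s\le t}w_{(q)}(s),\qquad j>q .$$
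If only the smaller of two given processes is searched, their maximum is nondecreasing.

*Proof.* Fix $j>q$ and $\alpha>0$, and consider a product of $j$ distinct factors $(w_i-\alpha)^+$. Near a time at which $w_i=\alpha$ and the other factors are positive, $w_i$ is constant. Hence the local time terms in Tanaka's formula contribute nothing, and the product is a nonnegative local martingale. Once zero it stays zero, so $w_{(j)}$ is nonincreasing. It is also locally constant while $w_{(j)}<w_{(q)}$, which gives the formula. For the last statement use $(\alpha-w_1)^+(\alpha-w_2)^+$. ∎

For a function $G$ of the weights, set
$$\Delta_i=\frac{W}{w_i^2}-G_{ii}=U_{ii},\qquad U=\varphi-G,\qquad \varphi=\sum_i(2w_i-W)\log w_i .$$

**Lemma 2.2.** Suppose $G$ has a locally Lipschitz gradient on an open set which $w(t)$ does not leave, and $0\le G\le CW$. Suppose that for almost every $t<T$ we have $\Delta_{J(t)}\ge0$ almost everywhere near $w(t)$. Then $G(w(t))-\frac12\int_0^tW$, stopped at $T$, is a supermartingale. If $\Delta_{J(t)}=0$ in the same sense, it is a martingale.

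*Proof.* Stop on leaving a compact set, and apply Itô's formula to mollifications of $G$. The drift is $-\frac12w_J^2\Delta_J$, computed for the mollified function. It is uniformly bounded. Its positive part, or in the second case its absolute value, tends to zero at almost every time. Pass to the limit, and remove the localization using the integrability of $\sup_{s\le t}W(s)$. ∎

We now write the ordered weights as $x\ge y\ge z_3\ge\dots\ge z_n$, number the coordinates in this order, and put $S=\sum z_j$ and $m=y+S$. Both parts of the stopping boundary come from one function. For $K>1$ and $\sigma\ge0$ let
$$N=K+1+\sigma,\qquad \theta(K,\sigma)=\frac1N\Big[\frac{K(\lambda-2\log K)}{K-1}-\sigma\Big]. \tag{2.2}$$
We abbreviate
$$d=1-\theta,\quad s=\frac\sigma N,\quad \kappa=\frac1{K-1},\quad a=\frac{\theta K+1}{N}+(1+\theta)\kappa .$$
Direct calculation gives
$$K\,\partial_K\theta=-a,\qquad \partial_\sigma\theta=-(1+\theta)/N, \tag{2.3}$$
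$$aN=2(1+\theta)+\theta(K-1)+\frac{(1+\theta)(2+\sigma)}{K-1}. \tag{2.4}$$
Where $\theta>0$, it decreases in $K$, and $K<e^{\lambda/2}$.

*The leader's boundary.* Given $(y,z)$, lower each of these $n-1$ weights to at most $\ell$. Call $\ell\le y$ the *level*. Let $(1+\sigma)\ell$ be the sum of the lowered weights, and let $k$ be the number of the original weights exceeding $\ell$. Primes denote derivatives in $\log\ell$. Put $X=\rho(n-1)\ell$ for $\ell\le z_n$, and continue by
$$(\log X)'=k\,\theta(K,\sigma),\qquad K=X/\ell,\qquad \sigma'=k-1-\sigma. \tag{2.5}$$
The value at $\ell=y$ is $X(y,z)$. Write $\theta_j=\partial\log X/\partial\log z_j$ for $j\ge3$, and $\theta_2=\theta$.

**Lemma 2.3.** The solution exists with $K>1$, and $X$ is smooth on the closed cone of ordered positive weights. Put $\tau=1+\sigma$ and $v=K/\tau$. Then $\theta\ge1/\tau$, $v$ is nondecreasing in $\ell$, and $\rho\le v\le\psi^{-1}(\lambda)$. Also $aN\ge4(1+\theta)$. For $j\ge3$,
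$$\theta_j=\theta\ \text{ at }\ell=z_j,\qquad \theta_j'=-k\Big[a\theta_j+\frac{(1+\theta)z_j}{N\ell}\Big]\ \text{ for }\ell>z_j, \tag{2.6}$$
and $\theta_j$ stays between $-1/4$ and its initial value.

*Proof.* From (2.2),
$$\lambda-\psi(v)-\psi(\tau)=(1-1/K)\,N\,(\theta-1/\tau).$$
This quantity vanishes for $\ell\le z_n$, so (2.5) holds there as well. Since $v'=kv(\theta-1/\tau)$ and $\tau'\le0$, it stays nonnegative. This gives the bounds on $\theta$ and $v$. As $\theta\to\infty$ when $K\downarrow1$, the solution cannot reach $K=1$. The function $X/y$ is obtained by composing smooth flows for the times $\log(w_j/w_{j+1})$, so it is smooth.

Since $\theta(2+\sigma)\ge1+\theta$, the arithmetic-geometric mean inequality in (2.4) gives $aN\ge4(1+\theta)$. Equation (2.6) is the variational equation of (2.5); its initial value arises because $k$ drops by one at $z_j$. Its right side is negative when $\theta_j\ge0$ and nonnegative when $\theta_j\le-1/4$. ∎

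*The runner-up's boundary.* The system
$$K'=Kd/\theta,\qquad \sigma'=-\sigma \tag{2.7}$$
has a saddle at $(\psi^{-1}(\lambda),0)$, with eigenvalues $a$ and $-1$. Its stable manifold is a graph $K=K_R(\sigma)$, smooth in $\sigma$ and $\lambda$.

**Lemma 2.4.** The graph extends to all $\sigma>0$, and on it
$$(1-1/K)\,s\le d\le s,\qquad \theta\ge\frac{11}{11+2\sigma}. \tag{2.8}$$
The first pair of inequalities is equivalent to
$$\psi(K)+\sigma(1-1/K)\le\lambda\le\psi(K)+\sigma(1-1/K^2). \tag{2.9}$$

*Proof.* Work on the largest interval on which $K>1$ and $\theta>0$. Put $F_i=\psi(K)+\sigma(1-K^{-i})-\lambda$. Then
$$F_1=(1-1/K)N(d-s),\qquad F_2=(1-1/K)N\big(d-(1-1/K)s\big),$$
and along (2.7)
$$F_i'=\Big[\frac{(K+1)^2}{K}+\frac{i\sigma}{K^i}\Big]\frac d\theta-\sigma(1-K^{-i}).$$
If $F_1\ge0$, then $d/\theta\ge\sigma/(K+1)$, so $F_1'>0$. If $F_2\le0$, then $d/\theta\le\sigma(1-1/K)/(K+1+\sigma/K)$, so $F_2'<0$. Both functions tend to zero at the saddle. Hence $F_1\le0\le F_2$.

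Next let $F=d/\theta-2\sigma/11$. We have $d'=ad/\theta-(1+\theta)s$. Linearizing at the saddle gives
$$d/\sigma\to\frac{K-1}{K(K+1)}\le3-2\sqrt2<\frac2{11},$$
so $F<0$ for small $\sigma$. At a zero of $F$, the derivative $F'$ has the sign of $aN+N\theta^2-\frac{11}2(1+\theta)$. There $q=\theta(2+\sigma)$ equals $(11-7\theta)/2$, and (2.4) gives
$$\frac{aN+N\theta^2}{1+\theta}\ge2+2\sqrt q+\frac{q\theta}{1+\theta}>\frac{11}2 .$$
For the last step use $q\ge19/6$ if $\theta\le2/3$, and $q\ge2$ otherwise. Thus $F$ cannot reach zero as $\sigma$ increases. These bounds keep $K-1$ and $\theta$ away from zero for bounded $\sigma$, so the graph extends. ∎

Put $X_R(y,S)=yK_R(S/y)$, and let $y=Y(x,S)$ be the inverse of $x=X_R(y,S)$. Then
$$xY_x/Y=\theta,\qquad SY_S/Y=d. \tag{2.10}$$
Our first condition on $z$ is
$$X(z_3,z)>X_R(z_3,S). \tag{A}$$
We say that (A) holds *below* $z$ if it holds for $z\wedge\ell$ for every $\ell>0$.

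**Lemma 2.5.** Under (A), the curves $X(\cdot,z)$ and $X_R(\cdot,S)$ meet at exactly one point $(x^*,y^*)$ with $y^*>z_3$. It depends smoothly on $z$ and $\lambda$. Along the leader's boundary, for $z_3\le y\le y^*$, the quantity $\xi=(1+\kappa)d/s$ satisfies
$$\xi\ge1,\qquad -\xi'\ge(1+\theta)(1+\kappa). \tag{2.11}$$

*Proof.* For $y>z_3$ we have $k=1$, so
$$\theta'=ad+(1+\theta)s,\qquad s'=-s(\theta K+1)/N,\qquad (\log(1+\kappa))'=\kappa d. \tag{2.12}$$
Hence $\xi'=-2\theta\kappa\xi-(1+\theta)(1+\kappa)$. While $K\ge K_R(\sigma)$ we have $F_2\ge0$, which says that $\xi\ge1$. This proves (2.11), and (2.11) cannot hold for all $y$. So the curves meet. At any meeting $(\log(X/X_R))'=\theta-1/\theta<0$, which gives uniqueness and smoothness. ∎

**Definition 2.1.** Suppose (A) holds below $z$. The procedure $\mathcal P$ is as follows.

(i) If $y\le y^*$, follow the leader, and stop when the current weights satisfy $x\ge X(y,z)$.

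(ii) If $y>y^*$ and $x\ge x^*$, follow the runner-up, and stop when $y\le Y(x,S)$.

(iii) If $y^*<y\le x<x^*$, search the present leader without switching until its weight reaches $y^*$ or $x^*$. Then continue by (i) or (ii).

We next build the gain of $\mathcal P$. Consider the regions
$$\mathcal L=\{y\le y^*,\ x\le X\},\quad \mathcal R=\{x\ge x^*,\ y\ge Y\},\quad \mathcal Q=\{y^*\le y\le x\le x^*\}.$$
Outside them put $G=\lambda x$. On $\mathcal L$ and $\mathcal R$ respectively, put
$$G^L=\lambda x+\int_x^X\frac{(\zeta-x)(\zeta+m)}{\zeta^2}\,d\zeta,\qquad G^R=\lambda x+\int_Y^y\frac{(y-\zeta)(\zeta+x+S)}{\zeta^2}\,d\zeta. \tag{2.13}$$
Then $U^L$ is affine in $x$ and $U^R$ is affine in $y$. At $(x^*,y^*)$ the functions $G^L$ and $G^R$ have the same value, the same gradient, and the same mixed derivative $G_{xy}=-W\theta/(xy)$. On $\mathcal Q$ define $G$ by taking
$$U^Q=\alpha_0+\alpha_1x+\alpha_2y+\alpha_3xy$$
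with the corresponding value, gradient and mixed derivative at that point. Extend $G$ by symmetry.

For $j\ge3$ put $\omega=z_j/S$, and evaluate at $y=y^*$
$$\begin{aligned}\Omega_j&=(1-\theta^2)(1-\theta_j^2)-(\theta\theta_j+\omega d)^2\\&=(1-\theta^2)(1-2\omega\theta_j)-(\theta_j-\omega d)^2 .\end{aligned} \tag{2.14}$$

**Lemma 2.6.** The following statements hold on the open set where (A) holds.

(a) $G$ has a locally Lipschitz gradient and is continuously differentiable in $\lambda$. Also $\lambda x\le G\le CW$, and $G>\lambda x$ wherever $\mathcal P$ does not stop.

(b) $\Delta_1=0$ on $\mathcal L\cup\mathcal Q$ and $\Delta_2=0$ on $\mathcal R\cup\mathcal Q$. Both are nonnegative on every piece, and $\Delta_1>0$ inside $\mathcal R$.

(c) For $j\ge3$, $\Delta_j^Q=\Delta_j^L$ at $(y^*,y^*)$ and $\Delta_j^Q=\Delta_j^R$ at $(x^*,x^*)$. At $(x^*,y^*)$,
$$\Delta_j^Q=\frac{W\,\Omega_j}{z_j^2(1-\theta^2)} .$$

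*Proof.* Differentiate (2.13). For either formula, the condition $G_x=G_y$ on $x=y$ reduces by (2.5) or (2.10) to
$$(1-1/K)N\theta=\lambda-2\log K-\sigma(1-1/K),$$
which is (2.2).

The functions $U^Q$ and $U^L$ agree to first order along $y=y^*$, because their values and $y$-derivatives there are the same affine functions of $x$. Likewise $U^Q$ and $U^R$ agree to first order along $x=x^*$. In particular $\alpha_1=\alpha_2$. These agreements hold on hypersurfaces in $(w,\lambda)$, so the derivatives in $z$ and $\lambda$ agree too. Both formulas (2.13) meet $\lambda x$ to first order.

By (2.6), the derivatives of $G^L$ in tied nonleading coordinates are equal. The same is true for tied $z_j$ in $G^R$, which depends on $z$ only through $S$, and hence in $G^Q$. Thus the symmetric extension is piecewise smooth with a continuous gradient.

On $\mathcal Q$ we have $G_{xy}=-1/x-1/y-\alpha_3<0$, since $\alpha_3=(N\theta-K-1)/x^*\ge0$ by (2.8). So $D=G-\lambda x$ satisfies $D(x,y)\ge D(x,y^*)+D(x^*,y)$, which gives the lower bound. The upper bound follows from $K<e^{\lambda/2}$. This proves (a).

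If a smooth function $D$ vanishes together with its gradient on a hypersurface $w_i=f$, then $D_{jj}=D_{ii}f_j^2$ there. Consequently
$$\Delta_j^L=\frac{W(1-\theta_j^2)}{w_j^2}\quad(j\ge2)\qquad\text{on }x=X, \tag{2.15}$$
$$\Delta_1^R=\frac{W(1-\theta^2)}{x^2},\qquad \Delta_j^R=\frac W{z_j^2}-\frac{Wd^2}{S^2}\quad(j\ge3)\qquad\text{on }y=Y. \tag{2.16}$$
Differentiating $U_i=U_{i+1}$ along a face $w_i=w_{i+1}$ gives
$$\Delta_i=\Delta_{i+1}\quad\text{on that face.} \tag{2.17}$$
So $\Delta_2^L$ is affine in $x$, zero at $x=y$, and positive at $x=X$, where $0<\theta<1$. The same reasoning applies to $\Delta_1^R$ as a function of $y$. This proves (b).

Finally, $\Delta_j^Q=\Delta_j^L-\Delta_2^L(\partial y^*/\partial z_j)^2$ on $y=y^*$, and $\Delta_j^Q=\Delta_j^R-\Delta_1^R(\partial x^*/\partial z_j)^2$ on $x=x^*$. Differentiating $X=X_R$ gives
$$\frac{\partial\log y^*}{\partial\log z_j}=\frac{\theta\theta_j+\omega d}{1-\theta^2}. \tag{2.18}$$
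Together with (2.15) and (2.17), this proves (c). ∎

**Theorem 2.1.** If (A) holds below $z$, then $\mathcal P$ has finite expected search time and gain $G(w)$. No top-two procedure has a larger gain, even if idling is allowed.

*Proof.* By Lemma 2.1, a top-two procedure never leaves the set where (A) holds. Lemmas 2.2 and 2.6 then give the upper bound.

By Lemma 2.1 again, rule (i) stays in $\mathcal L$ and rule (ii) stays in $\mathcal R$ until it stops. Hence the martingale case of Lemma 2.2 applies to $\mathcal P$. Since $G\le CW$, the expected search time is finite. The gain of $T\wedge t$ differs from $G(w)$ by at most $C\,E[W(t);T>t]$, which tends to zero. ∎

**Theorem 2.2.** If (A) holds and $\Omega_j\ge0$ for every $z$ and every $j\ge3$, then $\mathcal P$ is Bayes for every prior.

*Proof.* By Lemma 2.2 it remains to show that $\Delta_j\ge0$ for $j\ge3$. This is clear where $G=\lambda x$.

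On $\mathcal L$, $\Delta_j$ is affine in $x$. It is nonnegative at $x=X$ by (2.15), since $-1/4\le\theta_j<1$ by Lemma 2.3 and (A). For the other end, let $f(\ell)$ be the value of $\Delta_j$ at $(\ell,\ell,z\wedge\ell)$, for $z_j\le\ell\le y$. By (2.17), $f(z_j)=0$. For $\ell>z_j$ the identities $U_1=\dots=U_{k+1}$ may be differentiated twice in $z_j$. They give
$$\frac{df}{d\ell}=(k+1)\,\partial_x\Delta_j=(k+1)\,\frac{\Delta_j|_{x=X}-f}{X-\ell}.$$
Hence $f\ge0$.

On $\mathcal R$, $\Delta_j$ is affine in $y$, and it is nonnegative at $y=Y$ by (2.16). Let $g(x,S)=G^R(x,x,S)$. Then
$$g_x=2G_y=2[\log K+(K+\sigma)(1-1/K)],\qquad K=x/Y,\quad\sigma=S/Y .$$
By homogeneity, (2.10) and (2.8),
$$S^2g_{SS}=x^2g_{xx}=2x\,[Nd-\sigma(1-1/K)]\le2x\sigma/K=2S .$$
Thus $g_{SS}\le2/S\le W/z_j^2$, so $\Delta_j\ge0$ at $y=x$.

On $\mathcal Q$, $\Delta_j$ is symmetric in $x$ and $y$ and affine in each. By Lemma 2.6(c) it is nonnegative at the corners of $[y^*,y^*\vee x^*]^2$, hence throughout. ∎

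**3. Main Results.** We first verify the hypotheses of Theorem 2.2. The essential estimate concerns the levels at which the runner-up is tied with a third process.

**Lemma 3.1.** If $\rho\ge4$ or $n\le5$, then for every $z$ we have $\theta\le5/8$ at all levels $\ell\le z_3$, and (A) holds.

*Proof.* For $\ell\le z_n$ we have $\theta=1/(n-1)\le1/2$. For $z_n<\ell<z_3$ we have $2\le k<\tau$, and
$$-\frac{d\log v}{d\tau}=\frac{k(\theta-1/\tau)}{\tau-k}\ge\frac{2(\theta-1/\tau)}{\tau-2}.$$
By comparison, at a given $\tau$ the value of $v$ is smallest, and $\theta$ is largest, when $k=2$ throughout. So we assume that $k=2$ and $n\ge4$. Put $\nu=\sigma-1$ and $h=2\theta-1$. Then
$$\nu'=-\nu,\qquad K'=Kh,\qquad h'=-2ah+2(1+\theta)\nu/N. \tag{3.1}$$
Initially $h<0$. Suppose $h$ reaches $1/4$, and consider the interval from its preceding zero to the first such level.

Let $\rho\ge4$. On this interval $a\ge\theta(1-s)$, so $\theta-a-1/\tau\le\theta\nu/N$. Also $v'\ge2v\theta\nu/\tau$ and $N=\tau(v+1)$. Therefore
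$$(vh)'\le\frac{2v(1+2\theta^2)\nu}{N}\le\frac{6v\theta\nu}{N}\le\frac{3v'}{v+1}.$$
At the end of the interval this gives $v/4\le3\log((v+1)/5)$. That is impossible: the right side minus the left is largest at $v=11$, where it is negative.

Let $n\le5$. At the end of the interval $h'\ge0$, and $aN\ge4(1+\theta)$ then forces $\nu\ge1$. This is impossible for $n=4$, where $\nu$ decreases from 1. For $n=5$ write $\nu=2e^{-u}$ and $P=Nh$. From (3.1), on our interval,
$$(P/\nu)'=3-\Big[2(1+\theta)\kappa-\frac\nu N\Big]\frac P\nu\le3-g\,\frac P\nu,\qquad g=\frac3{K-1}-\frac2{K+4}.$$
Since $g$ decreases in $K$ and $K$ increases, we may fix $g$ at its final value. Then
$$\frac{K+3}4\le P\le\frac{6e^{-u}(1-e^{-gu})}g\le6(1+g)^{-1-1/g}\le\frac6{e\sqrt{1+g}},$$
so $(K+3)^2(1+g)<78$. But with $q=K-1$,
$$(K+3)^2(1+g)=q^2+9q+34+\frac{48}q-\frac2{q+5}\ge13q+\frac{48}q+29.6>79 .$$
This proves that $\theta\le5/8$.

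If $\rho\ge4$, then $s<1/5<d$, so $F_1>0$ and $K>K_R(\sigma)$. If $n\le5$, then $\sigma\le3$ and $\theta(K_R,\sigma)\ge11/17>5/8$, with the same conclusion. Thus (A) holds. ∎

**Lemma 3.2.** If (A) holds at $z$, and $\theta\le5/8$ at all levels $\ell\le z_3$, then $\Omega_j>0$ for every $j\ge3$.

*Proof.* For $z_3\le y\le y^*$ put $r=\theta_j-\omega d$. By (2.6) and (2.12), $r'=-ar$. Also $a\ge\theta(1-s+\kappa)=\theta(1+\kappa)(1-d/\xi)$. If $r\ne0$, it follows from (2.11) that
$$\begin{aligned}\Big(\log\frac{r^2}{1-\theta^2}\Big)'&=-\frac{2a}{1+\theta}+\frac{2\theta(1+\kappa)}\xi\\&\le\frac{4\theta(1+\kappa)}{1+\theta}\Big(\frac1\xi-\frac12\Big)\le-\xi'\Big(\frac1\xi-\frac12\Big)^+ .\end{aligned}$$
Since $\xi\ge1$, the integral of the last expression is at most $\log2-\frac12$. Let the subscript 0 denote values at $y=z_3$. At $y^*$ we obtain
$$\frac{r^2}{1-\theta^2}\le\frac2{\sqrt e}\cdot\frac{64}{39}\,r_0^2\le2r_0^2 .$$
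At $y^*$ we also have $\sigma\le1/\omega$, so (2.8) gives $\omega d\le2/13$. By (2.14) it suffices to show that
$$2r_0^2+2\omega r_0^++4\omega/13<1. \tag{3.2}$$

If $r_0\ge0$, then $r_0\le(5-3\omega)/8$ by Lemma 2.3. The left side of (3.2) is then at most $(25+20\omega-15\omega^2)/32\le95/96$.

Suppose $r_0<0$. We have $d_0\le\sigma_0/(1+\sigma_0)$ by Lemma 2.3. For $j=3$ this gives $r_0=1-d_0-d_0/\sigma_0\ge0$, so $j\ge4$. Then $\omega\le\min(1/2,1/\sigma_0)$, whence $\omega d_0\le1/3$ and $|r_0|\le\frac14+\frac13$. The left side of (3.2) is at most $49/72+2/13<1$. ∎

**Theorem 3.1.** Suppose $\pi\ge4/5$ or $n\le5$. For every positive prior $p$, the procedure $\mathcal P$ is Bayes, and the Bayes risk is $1-G(p)/\lambda$. If $\mathcal P$ does not stop at once, then following the leader, with a suitable stopping time, is Bayes if and only if $y\le y^*$.

*Proof.* The first assertion follows from Theorem 2.2 and Lemmas 3.1 and 3.2. It includes the case $y\le y^*$ of the second.

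A Bayes procedure can stop only where $G=\lambda x$, and it must make the supermartingale of Lemma 2.2 a martingale. Let $x>y>y^*$, and follow the leader. Only $x$ moves until it leaves the interval $(y,X_R(y,S))$. On this interval $G>\lambda x$, so the procedure cannot stop. On the nonempty part beyond $x^*$ we have $\Delta_1>0$, so the martingale property fails. If $x=y$, the same situation arises with positive probability after a short time. ∎

**Corollary 3.1.** Let $0<\varepsilon<1-\max p_i$, and suppose that $n\le5$ or $\varepsilon\le1/(n+2\log n+7)$. For a suitable $\lambda$, the procedure $\mathcal P$ has error probability $\varepsilon$. It then has the least expected search time among all procedures with error probability at most $\varepsilon$.

*Proof.* The gain of a fixed procedure is affine in $\lambda$. So inside the range of Theorem 3.1, the probability that $\mathcal P$ selects correctly is $\partial G/\partial\lambda$. This is continuous. It tends to 1 as $\lambda\to\infty$, because the Bayes risk tends to zero.

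If $n\le5$, it tends to $\max p_i$ as $\lambda\to0$, because the expected search time is at most $2\lambda$. In the other case take $\lambda=n+2\log n+6$. Either $\mathcal P$ stops at once, or it stops with $x/m\le\psi^{-1}(\lambda)<\lambda$, by Lemma 2.3 and (2.9). Either way its error probability exceeds $\varepsilon$.

So some $\lambda$ gives error probability exactly $\varepsilon$. A quicker procedure with no larger error probability would have smaller Bayes risk. ∎

The corner which decides optimality also produces the counterexamples.

**Lemma 3.3.** Suppose (A) holds below $z$, with $z_3>z_4$ and $\Omega_3<0$. Then for some positive prior, the infimum of the risk over top-two procedures exceeds the Bayes risk. The same holds, with the same $\lambda$, for every larger number of processes.

*Proof.* By Lemma 2.6(c), there is a point $w$ inside $\mathcal Q$ at which $\Delta_3<0$. Search the third process until its weight leaves a small interval, and then use $\mathcal P$. This is possible because (A) is an open condition. By Itô's formula the gain exceeds $G(w)$. By Theorem 2.1, no top-two procedure gains more than $G(w)$.

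Now add further processes of total weight $\delta$. A top-two procedure acts on the original processes as a top-two procedure with idling, so it gains at most $G(w)+\lambda\delta$. The better procedure above, truncated at a large fixed time, loses only $O(\delta)$. Take $\delta$ small. ∎

**Theorem 3.2.** For every $n\ge9$ there are a cost $c$ and a positive prior for which the infimum of the risk over top-two procedures exceeds the Bayes risk.

*Proof.* By Lemma 3.3 we may take $n=9$. Let $z=(\zeta,1,\dots,1)$ with $\zeta\ge1$. Let $f(\zeta,\lambda)=\log(X/X_R)$ at $y=\zeta$, where $\sigma=1+6/\zeta$. We have $f(1,\lambda)>0$ by (2.8), since $1/8<11/25$. At a zero of $f$ with $\zeta\ge6$ we have $\theta\ge11/15$, so $\partial f/\partial\log\zeta\ge2\theta-1/\theta>0$. We consider two cases.

*Case 1: $f(\cdot,9)$ has a zero.* First zeros lie in $[1,6]$, and by Lemma 3.1 there are none for large $\lambda$. So there is a largest $\lambda$ for which $f$ has a zero. For this $\lambda$ we have $f\ge0$, and there is a last zero $\zeta_0<6$.

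For $\zeta>\zeta_0$ put $\delta=\log(y^*/\zeta)>0$, and let $\dot\delta$ be its derivative in $\log\zeta$. Since the curves cross transversally, $\delta\to0$ as $\zeta\downarrow\zeta_0$. Hence $\dot\delta/\delta$ is unbounded above near $\zeta_0$. At $y^*$ we have $\theta_3=\theta+O(\delta)$, so (2.18) gives
$$\frac{\Omega_3}{1-\theta^2}=1-\theta_3^2-(1-\theta^2)(1+\dot\delta)^2\le O(\delta)-2(1-\theta^2)\dot\delta .$$
This is negative for some $\zeta$. It stays negative when $\lambda$ is slightly increased, and then (A) holds below $z$. Lemma 3.3 applies.

*Case 2: $f(\cdot,9)>0$.* Take $\lambda=9$ and $\zeta=3$, so that $\omega=1/3$. We show that $\Omega_3<0$.

For $1\le\ell\le3$ the equations (3.1) hold, with $\nu$ falling from 6 to 2. When $3.3\le K\le4$ they give
$$-\nu N\frac{dK}{d\nu}=\frac{2K^2(9-2\log K)}{K-1}-K^2-4K-3\nu K\le58.5-(6+3\nu)K. \tag{3.3}$$
The inequality says that $K+4\log K+60.5/K-58.5/K^2\ge21$. The derivative of this function is $(K^3+4K^2-60.5K+117)/K^3$. So its minimum on $[3.3,4]$ lies in $[3.8,3.85]$, where the derivative exceeds $-0.005$. Its value at $3.8$ exceeds $21.009$, and (3.3) follows.

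With $q=\nu-2\in[0,4]$, put
$$\bar K=3.952-0.7q+0.25q^2-0.02q^3\in[3.3,4].$$
The expression $-\nu(\bar K+2+\nu)\,d\bar K/d\nu+(6+3\nu)\bar K-58.5$ increases with the constant term of $\bar K$. Lowering that term to $3.95$ gives
$$0.03+q\,(1.485-1.861q+\beta q^2),\qquad \beta=0.77-0.131q+0.0226q^2-0.0012q^3 .$$
This is positive, because the decreasing function $\beta$ exceeds $0.588$ on $[0,2]$, $0.57$ on $[2,2.3]$, and $0.53$ on $[2.3,4]$. So $K$ cannot cross $\bar K$ from below as $\nu$ decreases.

At $\nu=6$ we have $K<\bar K=3.872$, because $\theta(3.872,7)=0.12495\ldots<1/8$. Therefore at $\ell=3$,
$$K\le3.952,\qquad \theta\ge\theta(3.952,3)=0.6752\ldots$$

Now let $y$ rise from 3 to $y^*$. Here $K$ decreases and $K\ge K_R(\sigma)$, so $F_2\ge0$ gives $3.6\le K\le3.952$ and $2.7\le\sigma\le3$. Put $H=\theta_3-d$, which starts above $0.35$. By (2.6) and (2.12),
$$\frac{NH'}{1+\theta}=\frac{2\sigma}3-\frac{aN}{1+\theta}\,H,\qquad \frac{aN}{1+\theta}\le\frac{K+3}2+\frac{2+\sigma}{K-1}<\frac{2\sigma/3}{0.35}.$$
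The last inequality need only be checked at $\sigma=2.7$ and the two extreme values of $K$. Hence $H>0.35$ at $y^*$, where also $d<0.325$. Since $\Omega_3$ decreases in $\theta_3>0$,
$$\Omega_3\le-0.1225+\tfrac{16}{15}d-\tfrac{229}{90}d^2+\tfrac23d^3\le-0.1225+\tfrac{16}{15}d-2.327\,d^2<0 .$$
Lemma 3.3 completes the proof. ∎

**Theorem 3.3.** There is an absolute constant $c_0>0$ with the following property. If $c\le c_0$ and $\pi\le1/2$, then for some positive prior the infimum of the risk over top-two procedures exceeds the Bayes risk.

*Proof.* The condition $\pi\le1/2$ means that $\lambda\le\psi(n-1)$. By Lemma 3.3 we may replace $n$ by the largest integer with $\psi(n-1)\le\lambda$. Since $\psi(n)-\psi(n-1)\to1<\psi(1.3)$, we then have $1\le\rho\le1.3$ for large $\lambda$. Take $z=(6,1,\dots,1)$. It suffices to verify the hypotheses of Lemma 3.3 eventually along any sequence $\lambda\to\infty$ on which $\rho$ converges.

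For $1\le\ell\le13$ we have $\lambda/n\to1$ and $\sigma/n\to1/\ell$. By (2.9), $X_R/n\to\ell-1$ uniformly. Put $\chi=X/n$. By (2.2), $\theta\to(\ell-1)/(\chi+1)$, uniformly for $\chi$ in compact subsets of $(0,\infty)$. So the solutions of (2.5) converge uniformly, and their limit satisfies
$$\chi e^\chi=\rho e^\rho\,\Phi(\ell)\,\Phi(\ell\wedge6),\qquad \Phi(\ell)=e^{\ell-1}/\ell .$$

For $\ell\le6$, the inequality $\chi>\ell-1$ reads $\rho e^\rho>\ell^2(\ell-1)e^{1-\ell}$. The right side is largest at $\ell=2+\sqrt2$, where it is below $2.52<e$. Hence (A) holds below $z$ for large $\lambda$. The limit of $y^*$ solves $y^*(y^*-1)=\rho e^{\rho+5}/6$, so it lies in $(6,12)$.

For $\ell>6$ we have $a\to\theta\chi/(\chi+1)=(\log(\chi+1))'$, and the second term in (2.6) tends to zero. So in the limit $(\chi+1)\theta_3$ keeps its initial value 5. At $y^*$ this gives $\theta\to1-1/y^*$ and $\theta_3\to5/y^*$. Also $\omega\to0$. Thus
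$$\Omega_3\to\frac{2y^*-26}{(y^*)^2}<0 .\qquad ∎$$

**4. Remarks and Extensions.** The procedure $\mathcal P$ departs from the classical rule in two ways. Since $y^*$ is always finite, for each $n$ and $c$ covered by Theorem 3.1 there are priors from which following the leader is not Bayes. Also, the odds $v$ at which rule (i) stops increase strictly with the level above $z_n$. So even when $\mathcal P$ follows the leader, its posterior threshold is constant only if the other processes are equally likely. We have not treated the problem in which a constant threshold is imposed in advance.

Several questions remain. For $n=6,7,8$ we have proved that two targets suffice only when $\pi\ge4/5$, whereas the computations in [6] suggest that they suffice for every cost. For large $n$ we have not determined what happens between $\pi=1/2$ and $\pi=4/5$. Finally, where Theorems 3.2 and 3.3 apply, we know that a third target is needed, but we do not know the Bayes procedure.

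**References**

1. Doerks, H., Ekström, E. and Tolonen-Weckström, T. [2026]. The Brownian scanning problem over a fixed horizon. arXiv:2612.07553.

2. Ernst, P. A., Rogers, L. C. G. and Zhou, Q. [2020]. When is it best to follow the leader? Stochastic Process. Appl. 130, 3394-3407.

3. Klimko, E. M. and Yackel, J. [1971]. Optimal search strategies for Wiener processes. Purdue University Department of Statistics, Mimeograph Series No. 266. Published in Stochastic Process. Appl. 3 (1975), 19-33.

4. Mandelbaum, A., Shepp, L. A. and Vanderbei, R. J. [1990]. Optimal switching between a pair of Brownian motions. Ann. Probab. 18, 1010-1033.

5. Posner, E. C. and Rumsey, H. [1966]. Continuous sequential decision in the presence of a finite number of hypotheses. IEEE Trans. Information Theory IT-12, 248-255.

6. Simchi, T. Y., Kochman, Y. and Sabag, O. [2026]. Yes, follow the leader! On optimal Gaussian scanning. arXiv:2612.45534.

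7. Zigangirov, K. Sh. [1966]. On a problem in optimal scanning. Theory Probab. Appl. 11, 294-298.
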